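# MINIMAX THEOREMS AND AFFINE MAJORANTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We write $(x,u)$ for the inner product and $\operatorname{ri}A$ for the relative interior of a convex set $A$. Following Rockafellar [7], we call $\{A,B,K\}$ a *saddle-element* if $A\subseteq R^m$ and $B\subseteq R^n$ are non-empty and convex, and $K:A\times B\to R$ is concave in its first argument and convex in its second. It is *closed* if

- for $y\in\operatorname{ri}B$, the function $K(\cdot,y)$, extended by $-\infty$ outside $A$, is upper semi-continuous on $R^m$;
- for $x\in\operatorname{ri}A$, the function $K(x,\cdot)$, extended by $+\infty$ outside $B$, is lower semi-continuous on $R^n$.

The sets $A$ and $B$ need be neither closed nor bounded. Two saddle-elements on $A\times B$ are *equivalent* if they agree whenever $x\in\operatorname{ri}A$ or $y\in\operatorname{ri}B$.

Our main object is a short proof of the minimax theorem of [7, Theorem 8]. *If a saddle-element is closed, and there is no non-zero direction in which all the extended functions $K(\cdot,y)$, $y\in\operatorname{ri}B$, are non-decreasing, then*

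$$\max_{x\in A}\inf_{y\in B}K(x,y)=\inf_{y\in B}\sup_{x\in A}K(x,y)<+\infty .$$

The affine functions which majorize at least one $K(\cdot,y)$ form a convex set, and we separate this set from the constants smaller than the "inf sup". The normal of the separating hyperplane gives either a forbidden direction or an optimal $x$. Equality, attainment and the bound "$<+\infty$" all come from this one step.

In [7] the theorem is reached through closure operations, conjugate saddle-functions, a description of their domains, and subgradients. The later treatment in [10, §§33–37] keeps these stages and bases them on convex bifunctions. A proof through an extension of Helly's theorem [8] treats the case where the sections at boundary points are closed too. The proofs of related theorems in [2], [3] and [5] assume that at least one of the two sets is compact. The proof given here, in §5, uses only the three elementary facts (a), (b), (c) of §2, and can be read directly after them.

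Since that proof bypasses the other principal result of [7], the conjugacy theorem, we give the latter its own short proof. For a closed saddle-element it concerns the functions

$$\begin{aligned}\underline L(u,v)&=\sup_{y\in B}\inf_{x\in A}\{(x,u)+(y,v)-K(x,y)\},\\ \overline L(u,v)&=\inf_{x\in A}\sup_{y\in B}\{(x,u)+(y,v)-K(x,y)\}.\end{aligned}\tag{1.1}$$

*Restricted to the set where both are finite, these are equivalent closed saddle-elements, and the resulting operation on equivalence classes is its own inverse.* In §3 we obtain the version for closed saddle-functions [7, Theorem 4] by transposing two terms of an inequality, with no topology at all. In §4 we pass to saddle-elements.

The theorems are Rockafellar's, and our contribution is the shortening of their proofs. No result of [7] is assumed.

## 2. Convex functions and affine majorants.

A function $f$ with values in $[-\infty,+\infty]$ is *convex* if its epigraph is convex, and *concave* if $-f$ is convex. For convex $f$ we put $\operatorname{dom}f=\{y\mid f(y)<+\infty\}$ and $f^*(v)=\sup_y\{(y,v)-f(y)\}$. The following facts are classical (see Fenchel [4] and the book [10]).

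**(a)** Two disjoint non-empty convex sets in $R^d$ can be weakly separated by a hyperplane which does not contain both of them [10, Theorem 11.3].

**(b)** An upper semi-continuous concave function $g:R^m\to[-\infty,+\infty[$, not identically $-\infty$, is the pointwise infimum of its affine majorants [10, Theorem 12.1]. In particular, it has such a majorant.

**(c)** If $f$ is convex and less than $+\infty$ on a non-empty convex set $B\subseteq R^n$, then $\inf_Bf=\inf_{\operatorname{ri}B}f$.

To see (c), take $y\in B$, $y_1\in\operatorname{ri}B$, and real numbers $\beta>f(y)$, $\beta_1>f(y_1)$. For $0<\lambda<1$ the point $(1-\lambda)y+\lambda y_1$ lies in $\operatorname{ri}B$ [10, Theorems 6.1 and 6.2], and $f$ is at most $(1-\lambda)\beta+\lambda\beta_1$ there. Let $\lambda\downarrow0$, and then $\beta\downarrow f(y)$.

One more fact will be used, in §4 only.

**(d)** Every convex function $f$ on $R^n$ agrees with $f^{**}$ on $\operatorname{ri}(\operatorname{dom}f)$ [10, Theorems 7.2, 7.4 and 12.2]. Consequently a finite convex function on a non-empty convex set has an affine minorant.

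We also use the statements obtained from these by changing signs.

## 3. Conjugates of closed saddle-functions.

A *saddle-function* is a function $K:R^m\times R^n\to[-\infty,+\infty]$ which is concave in $x$ and convex in $y$. We attach to it the pair

$$F_K(u,y)=\sup_x\{K(x,y)-(x,u)\},\qquad G_K(x,v)=\sup_y\{(y,v)-K(x,y)\}.$$

In this notation the definitions of [7] read as follows. A saddle-function $K'$ is a *minimax extension* of $K$ if $F_{K'}\le F_K$ and $G_{K'}\le G_K$. It is *minimax equivalent* to $K$ if equality holds in both. When all minimax extensions of $K$ are minimax equivalent to it, $K$ is *closed*. The *lower* and *upper conjugates* of $K$ are

$$\underline L(u,v)=\sup_y\{(y,v)-F_K(u,y)\},\qquad \overline L(u,v)=\inf_x\{(x,u)+G_K(x,v)\}.\tag{3.1}$$

The representation of saddle-functions by convex functions is due to Rockafellar [9]. We combine it with the familiar description of conjugate convex functions as the best pairs in an inequality [10, §12]. The observation that makes this efficient is that closedness, as just defined, already expresses such a "best pair" property.

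Call a pair $\langle F,G\rangle$ of extended-real-valued functions on $R^m\times R^n$ *admissible* if

$$(y,v)-G(x,v)\le(x,u)+F(u,y)\qquad\text{for all }x,y,u,v.\tag{3.2}$$

Call it *minimal* if it is minimal among admissible pairs in the pointwise order. Every pair $\langle F_K,G_K\rangle$ is admissible, because $K(x,y)$ lies between the two sides of (3.2).

Even when infinite values occur, (3.2) is equivalent to $(y,v)-F(u,y)\le(x,u)+G(x,v)$. Hence *$\langle G,F\rangle$ is admissible, or minimal, exactly when $\langle F,G\rangle$ is.*

Define an order-reversing operation by

$$F^\#(x,v)=\sup_{u,y}\{(y,v)-(x,u)-F(u,y)\}.$$

The function $F^\#$ is always convex. Admissibility is equivalent to $F^\#\le G$, and also to $G^\#\le F$.

**LEMMA 1.** *A pair $\langle F,G\rangle$ is minimal if and only if $G=F^\#$ and $F=G^\#$. Below every admissible pair there is a minimal one.*

PROOF. If $\langle F,G\rangle$ is admissible, then $\langle F,F^\#\rangle$ and $\langle G^\#,G\rangle$ are admissible pairs below it. So minimality forces the two equations. Conversely, if they hold and $\langle F',G'\rangle$ is an admissible pair below $\langle F,G\rangle$, then $G'\ge F'^{\#}\ge F^\#=G$, and likewise $F'\ge F$.

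Admissibility of $\langle F,F^\#\rangle$ gives $F^{\#\#}\le F$ for every $F$. Applying this to $F^\#$, and also applying $\#$ to both sides, we get $F^{\#\#\#}=F^\#$. Thus $\langle F^{\#\#},F^\#\rangle$ is minimal, and it lies below any admissible $\langle F,G\rangle$. ∎

For an admissible pair of convex functions, put

$$\underline K(x,y)=\sup_v\{(y,v)-G(x,v)\},\qquad \overline K(x,y)=\inf_u\{(x,u)+F(u,y)\}.\tag{3.3}$$

Then $\underline K\le\overline K$, and both are saddle-functions. Indeed, $\overline K(\cdot,y)$ is an infimum of affine functions and infinite constants. The strict epigraph of $\overline K(x,\cdot)$ is a projection of that of the convex function $\langle u,y\rangle\mapsto(x,u)+F(u,y)$. The case of $\underline K$ is symmetric.

**THEOREM 1.** *The map $K\mapsto\langle F_K,G_K\rangle$ induces a bijection from the minimax equivalence classes of closed saddle-functions onto the minimal pairs. The class belonging to $\langle F,G\rangle$ consists of all saddle-functions between the two functions (3.3).*

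*For any $K$ in this class, the lower and upper conjugates of $K$ are the least and greatest members of the class belonging to $\langle G,F\rangle$. For any $L$ in the latter class, the lower and upper conjugates of $L$ are the least and greatest members of the class of $K$.*

PROOF. Let $\langle F,G\rangle$ be minimal. For a saddle-function $K$, the inequalities $\underline K\le K\le\overline K$ say precisely that $G_K\le G$ and $F_K\le F$. By minimality they hold if and only if $\langle F_K,G_K\rangle=\langle F,G\rangle$. These functions $K$, which include $\underline K$ and $\overline K$, therefore form one equivalence class. It contains every minimax extension of its members, so they are closed.

Conversely, let $K$ be closed, and take a minimal pair below $\langle F_K,G_K\rangle$. The members of its class are minimax extensions of $K$, so $K$ belongs to that class.

Finally, (3.1) is just (3.3) written for the pair $\langle G_K,F_K\rangle$. A second interchange restores the original pair. ∎

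## 4. Closed saddle-elements.

To a saddle-element $\{A,B,K\}$ we attach the admissible pair of convex functions

$$\begin{aligned}F(u,y)&=\sup_{x\in A}\{K(x,y)-(x,u)\}&&\text{for }y\in B,\\ G(x,v)&=\sup_{y\in B}\{(y,v)-K(x,y)\}&&\text{for }x\in A,\end{aligned}\tag{4.1}$$

with the value $+\infty$ elsewhere. By (c), equivalent saddle-elements have the same pair. By the last sentence of (d),

$$A=\{x\mid G(x,\cdot)\not\equiv+\infty\},\qquad B=\{y\mid F(\cdot,y)\not\equiv+\infty\}.\tag{4.2}$$

**THEOREM 2.** *Formulas (4.1) give a bijection from the equivalence classes of closed saddle-elements onto the minimal pairs in which neither function is identically $+\infty$. The functions (3.3) are both finite exactly on $A\times B$, and their restrictions to this set belong to the corresponding class.*

PROOF. Consider any admissible pair of convex functions, with $A$ and $B$ given by (4.2). From (3.3), $\underline K(x,y)>-\infty$ exactly when $x\in A$, and $\overline K(x,y)<+\infty$ exactly when $y\in B$. Since $\underline K\le\overline K$, both are finite exactly on $A\times B$. Moreover,

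$$F^\#(x,v)=\sup_{y\in B}\{(y,v)-\overline K(x,y)\},\qquad G^\#(u,y)=\sup_{x\in A}\{\underline K(x,y)-(x,u)\}.\tag{4.3}$$

Suppose the pair comes from a closed saddle-element. For $y\in\operatorname{ri}B$, fact (b) says that $\overline K(\cdot,y)$ is $K(\cdot,y)$ extended by $-\infty$. By (c), the suprema over $B$ in (4.1) and (4.3) may be taken over $\operatorname{ri}B$, so $F^\#=G$. Symmetrically $G^\#=F$, and the pair is minimal. It determines the equivalence class, because $K=\overline K$ on $A\times\operatorname{ri}B$ and $K=\underline K$ on $\operatorname{ri}A\times B$.

Conversely, take a minimal pair for which the convex sets (4.2) are non-empty. Since $G=F^\#$, we have $\underline K(x,\cdot)=\overline K(x,\cdot)^{**}$ for every $x$. Thus $\underline K=\overline K$ on $R^m\times\operatorname{ri}B$ by (d), and symmetrically on $\operatorname{ri}A\times R^n$. For $y\in\operatorname{ri}B$, the common section $\underline K(\cdot,y)=\overline K(\cdot,y)$ is $-\infty$ outside $A$, and it is upper semi-continuous by the formula for $\overline K$. The sections with $x\in\operatorname{ri}A$ are treated in the same way. Hence the restrictions of $\underline K$ and $\overline K$ to $A\times B$ are equivalent closed saddle-elements. By (4.3), their pair is $\langle G^\#,F^\#\rangle=\langle F,G\rangle$. ∎

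**COROLLARY.** *For a closed saddle-element, the functions (1.1) depend only on its equivalence class. They are both finite exactly on the product of the non-empty convex sets*

$$C=\{u\mid F(u,\cdot)\not\equiv+\infty\},\qquad D=\{v\mid G(\cdot,v)\not\equiv+\infty\}.\tag{4.4}$$

*The triples $\{C,D,\underline L\}$ and $\{C,D,\overline L\}$ are equivalent closed saddle-elements. The same construction applied to their class returns the original class.*

PROOF. Apply Theorem 2 to $\langle G,F\rangle$, for which (3.3) becomes (1.1). ∎

## 5. Minimax theorem.

The hypotheses of [7, Theorem 8] are the following.

**(I)** If $z\in R^m$ is such that, for all $x\in\operatorname{ri}A$ and $y\in\operatorname{ri}B$, the points $x+\lambda z$, $\lambda\ge0$, stay in $A$ and $K(x+\lambda z,y)$ is non-decreasing in $\lambda$, then $z=0$.

**(II)** If $w\in R^n$ is such that, for all $x\in\operatorname{ri}A$ and $y\in\operatorname{ri}B$, the points $y+\lambda w$, $\lambda\ge0$, stay in $B$ and $K(x,y+\lambda w)$ is non-increasing in $\lambda$, then $w=0$.

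(The words "non-zero decreasing" in condition (I) of [7] are to be read as "non-decreasing", as Theorem 5(a) of that paper shows.)

The geometry we use has well-known antecedents. The set $M$ below lies between the strict epigraph and the epigraph of the function $-\underline L(\cdot,0)$ of [7]. Non-vertical supporting hyperplanes of such epigraphs are the basis of the "min common/max crossing" approach to minimax theory [1]. Conjugates of the sections of $K$ are used by Moreau [6], and the convex hull of a family of conjugates is used in the proof of [10, Theorem 21.3].

The saving comes from the order of the steps. In [7] and [10] one first determines the half-spaces containing the domain of the conjugate. One then deduces that the origin is interior to that domain, takes a subgradient there, and identifies it as an optimal point. We separate at once, without knowing that the "inf sup" is finite, and evaluate the result on individual affine functions. No closure of $K$, recession formula or reduction to finitely many $y$ is then required.

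**THEOREM 3.** *Let $\{A,B,K\}$ be a closed saddle-element on $R^m\times R^n$. Under condition (I),*

$$\max_{x\in A}\inf_{y\in B}K(x,y)=\inf_{y\in B}\sup_{x\in A}K(x,y)<+\infty.\tag{5.1}$$

*Under condition (II),*

$$-\infty<\sup_{x\in A}\inf_{y\in B}K(x,y)=\min_{y\in B}\sup_{x\in A}K(x,y).\tag{5.2}$$

*Under both conditions, $K$ has a saddle-point in $A\times B$.*

PROOF. Assume (I), and let $\alpha=\inf_{y\in B}\sup_{x\in A}K(x,y)$. Since $\inf_{y\in B}K(x,y)\le\alpha$ for every $x\in A$, all of (5.1) follows once we find $z\in A$ with $K(z,y)\ge\alpha$ for every $y\in B$. Any $z\in A$ will do if $\alpha=-\infty$, so suppose $-\infty<\alpha\le+\infty$.

Put $K(x,y)=-\infty$ for $x\notin A$, $y\in B$. Identify $\langle u,t\rangle\in R^{m+1}$ with the affine function $x\mapsto(x,u)+t$, and let

$$M=\{\langle u,t\rangle\mid\text{for some }y\in B,\ \ K(x,y)\le(x,u)+t\text{ for all }x\}.$$

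This set is convex, because $K$ is convex in $y$. By (b),

$$\text{for each }y\in\operatorname{ri}B,\quad K(\cdot,y)\text{ is an infimum of members of }M.\tag{5.3}$$

In particular $M\ne\emptyset$. By the definition of $\alpha$, the set $M$ is disjoint from the non-empty convex set $H=\{\langle0,r\rangle\mid r<\alpha\}$. So (a) yields $\langle z,s\rangle\neq0$ with

$$(z,u)+st\ge sr\qquad\text{for all }\langle u,t\rangle\in M\text{ and all real }r<\alpha.\tag{5.4}$$

Letting $r\to-\infty$ shows that $s\ge0$.

If $s=0$, then $z\ne0$, and (5.4) says that every member of $M$ is non-decreasing in the direction $z$. By (5.3), so is $K(\cdot,y)$ for every $y\in\operatorname{ri}B$. For $x\in A$ and $\lambda\ge0$ this also gives $K(x+\lambda z,y)>-\infty$, that is, $x+\lambda z\in A$. This contradicts (I).

We may therefore take $s=1$. Now (5.4) says that every member of $M$ is at least $\alpha$ at the point $z$. By (5.3), $K(z,y)\ge\alpha>-\infty$ for all $y\in\operatorname{ri}B$. Hence $z\in A$, and (c) extends the inequality to all $y\in B$. This proves (5.1).

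Applying (5.1) to $-K$, with the two variables interchanged, gives (5.2). If both hold, let $\bar x$ attain the maximum and $\bar y$ the minimum. Then $K(x,\bar y)\le\alpha\le K(\bar x,y)$ for all $x\in A$ and $y\in B$, so $\langle\bar x,\bar y\rangle$ is a saddle-point. ∎

REMARK. The proof of (5.1) uses only the first of the two requirements in the definition of a closed saddle-element.

It also gives the relative interior form of the theorem in [7], where (I) is replaced by $0\in\operatorname{ri}C$. Indeed, the set $C$ of (4.4) is the set of slopes $u$ of members of $M$, and (I) served only to exclude $s=0$. If $s=0$, the linear function $(z,\cdot)$ is non-negative on $C$ and vanishes at the relative interior point $0$, so it vanishes on $C$. The separating hyperplane would then contain both $M$ and $H$, contrary to its choice in (a). In the same way (II) may be replaced by $0\in\operatorname{ri}D$.

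EXAMPLE. Take the closed saddle-element $A=[0,\infty[$, $B=\,]0,\infty[$, $K(x,y)=x/y$ of [7, §1]. Here $\alpha=+\infty$, so $H$ is the whole $t$-axis, and $M=\{\langle u,t\rangle\mid u>0,\ t\ge0\}$. The only separating line is the $t$-axis itself. The proof thus produces $s=0$ and a direction $z>0$ violating (I). The conclusion (5.1) fails as well, since the "sup inf" is $0$.
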